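# Optimal prediction for dynamic regression with correlated and integrated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction in a distributed lag model with Gaussian errors and coefficients in a Sobolev ellipsoid of order $\alpha>0$. The input is i.i.d. noise passed through a known invertible filter of ARFIMA type with integration order $D\ge0$, and the system starts from rest. For $D<\alpha$ the minimax risk is given by Pinsker's formula with an explicit effective sample size. For $D=\alpha$ a logarithmic factor appears, and we find the exact constant. For $D>\alpha$ the rate drops to $n^{-2\alpha/(2D+1)}$, and adaptation to $\alpha$ at this rate is impossible. In this last regime we obtain the exact constant when the maximal lag is $o(n)$ and of order $n^{\gamma+o(1)}$, $\gamma>1/(2\alpha+1)$. It is Pinsker's constant of order $D$ rather than $\alpha$.

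## 1. Introduction

Let an output $y$ and an input $u$ be linked by
$$
y(t)=\sum_{k\ge1}\beta_k u(t-k)+\epsilon(t),\qquad t=1,2,\dots,\tag{1}
$$
where $\beta$ is unknown and the errors have variance $\sigma^2$. The input is generated from i.i.d. innovations $e(t)$ by
$$
u(t)=\sum_{j\ge0}\psi_j e(t-j),\qquad \psi(z)=\sum_{j\ge0}\psi_jz^j=(1-z)^{-D}g(z),\tag{2}
$$
where $g$ is a short-memory factor. All processes vanish for $t\le0$. This covers ARMA inputs, long-memory inputs and the random walk.

A predictor $\hat y$ of $y(n+1)$ is a measurable function of $\{u(t),y(t);\,t\le n\}$. Its maximal risk over a class $\mathcal B$, and the minimax risk, are
$$
\mathcal R[\hat y;\mathcal B]=\sup_{\beta\in\mathcal B}E[\hat y-y(n+1)]^2-\sigma^2,\qquad \mathcal R_n^*=\inf_{\hat y}\mathcal R[\hat y;\mathcal B].
$$
We take
$$
\mathcal B=\Big\{\beta:\ \sum_k k^{2\alpha}\beta_k^2\le L^2,\quad \beta_k=0\text{ for }k>K\Big\},\qquad K\le n .
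$$
Lags beyond $n$ affect neither the data nor $y(n+1)$, so $K=n$ corresponds to the full Sobolev ellipsoid.

Goldenshluger and Tsybakov [8] treat two kinds of dependence separately. For the dynamic model with i.i.d. input and $\alpha>1/2$, they show that Pinsker's bound [17] is attainable. For independent copies of correlated regressors with unit variances, they embed the problem in a larger ellipsoid, at a loss of more than $1/2$ in $\alpha$. We ask what happens when the two kinds occur together. How much persistence in the input can Pinsker's theorem tolerate?

The threshold is $D=\alpha$. Below it, the only effect of the input is to replace $n$ by $n/J$, where $J$ is the mean of $|\psi|^{1/\alpha}$ over the unit circle. This holds even when the variance of the input diverges. Above the threshold the rate changes. A random walk input, for example, makes the minimax rate polynomially slower for every $\alpha<1$, although all systems in $\mathcal B$ are stable when $\alpha>1/2$. Our predictor uses $\psi,\alpha,L,K,\sigma$ and $Ee^4$. When $D>\alpha$ and $K$ is comparable with $n$, we determine the rate but not the constant.

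Three lines of earlier work are relevant. The first concerns minimax regression. Sharp constants for independent observations appear in [7,8,14], and functionals of a design density enter such constants in [5,19]. Rates for estimating $\beta$ in the dynamic model are given in [6]. Pathak, Wainwright and Xiao [15] allow general random designs and characterize the estimation risk in a fixed quadratic norm by a variational problem. In our problem the predicted functional depends on the design itself. Aggarwal [1] studies cumulative regret in a logistic lag model with white inputs. We know of no sharp minimax result for (1) with correlated input.

The second line concerns prediction of persistent series. The errors of specific predictors are analysed in [9] for integrated autoregressions of infinite order and in [4] for ARFIMA models. There, nonstationarity contributes terms of order $1/n$. For $D=1$, our threshold coincides with the condition $\sum k^2\beta_k^2<\infty$ used by Phillips and Solo [16] for the Beveridge–Nelson decomposition.

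The third line supplies our tools. Prefiltering and frequency-dependent smoothing are familiar in system identification [13,18]. Correcting a pilot estimate through its residuals is the two-stage idea of Efromovich [5], which we iterate. Counting singular values by phase-space area is classical for a fixed operator [2,20]. Our operator varies with $n$, so we use the near-commutation of time and frequency projections [10,11] and prove the estimate that we need.

## 2. Main results

**Assumption 1.** In (2), $D\ge0$, and $g$ has real coefficients and is analytic and zero-free in a neighbourhood of the closed unit disc. The $e(t)$, $t\ge1$, are i.i.d. with $Ee=0$, $Ee^2=1$ and $\mu:=1+Ee^4<\infty$.

**Assumption 2.** The $\epsilon(t)$, $t\ge1$, are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of $\{e(t)\}$.

Throughout, $\alpha,L>0$ are fixed and $K=K_n\le n$ satisfies
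$$
\log K/\log n\to\gamma>1/(2\alpha+1).
$$
For the full ellipsoid, $\gamma=1$. We abbreviate $\psi(e^{i\omega})$ to $\psi(\omega)$. Put $s=\max(\alpha,D)$ and
$$
J_n=\begin{cases}
\dfrac1\pi\displaystyle\int_0^\pi|\psi(\omega)|^{1/\alpha}\,d\omega,& D<\alpha,\\[3mm]
\dfrac{|g(1)|^{1/\alpha}}{\pi}\Big(\gamma-\dfrac1{2\alpha+1}\Big)\log n,& D=\alpha,\\[3mm]
\dfrac{|g(1)|^{1/D}}{\pi}\,\dfrac{D}{D-\alpha}\,K^{1-\alpha/D},& D>\alpha.
\end{cases}
$$
The benchmark risk is
$$
r_n=C^*(s)\,L^{\frac2{2s+1}}\Big(\frac{\sigma^2J_n}{n}\Big)^{\frac{2s}{2s+1}},\qquad
C^*(s)=\Big(\frac s{s+1}\Big)^{\frac{2s}{2s+1}}(2s+1)^{\frac1{2s+1}}.\tag{3}
$$
Define $\nu>0$ by $(2s+1)L^2\nu^2=r_n$.

We now construct the predictor. The innovations are recovered from $u$ by inverting (2). Fix $\eta\in(0,1/2)$ and set
$$
\Omega=\eta r_n,\qquad h(z)=\Big(\frac{1-z}{1-(1-\Omega)z}\Big)^D,\qquad \psi_\Omega(z)=h(z)\psi(z).
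$$
With $*$ denoting convolution, the filtered output is
$$
\tilde y:=h*y=b*e+h*\epsilon,\qquad b:=\psi_\Omega*\beta .
$$
Let $T_k$ be the $k\times K$ matrix with entries $\psi_{\Omega,i-j}\,j^{-\alpha}$, which are zero for $i<j$. The Pinsker weights form the matrix
$$
\Lambda_k=\big(I-\nu(T_kT_k')^{-1/2}\big)_+,
$$
taken to be zero on the kernel of $T_k'$.

The sequence $b$ is estimated in stages. A *stage of size $(m,k)$* starting at time $t_0$ replaces the current estimate $\hat b$ by $\hat b^+=(\Lambda_k\tilde b,0,0,\dots)$, where
$$
\tilde b_i=\hat b_i+\frac1m\sum_{t=t_0+1}^{t_0+m}e(t)\,(\tilde y-\hat b*e)(t+i),\qquad i=1,\dots,k.\tag{4}
$$
The next stage starts at time $t_0+m+2k$.

Let $p=(2\alpha+1)(D+1)$ and $M=\lceil2\mu4^{p+1}\rceil$. Starting from $\hat b=0$ and $t_0=0$, run stages of sizes $(M2^j,2^j)$, $j=0,1,\dots$, as long as they fit into the first $\eta n$ time steps. If
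$$
D\le\alpha\quad\text{or}\quad K=o(n),\tag{5}
$$
run one final stage with
$$
k=\bar K:=K'+\lceil\Omega^{-1}\log^2n\rceil,\qquad m=n-t_0-2\bar K .
$$
Here $K'=\min(K,\lfloor n/\sqrt{\log n}\rfloor)$ if $D\le\alpha$, and $K'=K$ otherwise. With $\hat b$ the last estimate obtained, set
$$
\hat y_\eta=\sum_i\hat b_i\,e(n+1-i)-\sum_{j\ge1}h_j\,y(n+1-j).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\mathcal R[\hat y_\eta;\mathcal B]=O(r_n)$ for every fixed $\eta$. If (5) holds and $\eta=\eta_n\to0$ slowly enough, then*
$$
\mathcal R[\hat y_\eta;\mathcal B]\le r_n(1+o(1)),\qquad n\to\infty .
$$

For the converse we need Gaussian errors. The input may remain non-Gaussian.

**Assumption 3.** The errors $\epsilon(t)$ are $\mathcal N(0,\sigma^2)$.

**Theorem 2.** *Let Assumptions 1–3 hold. Then $\liminf_n\mathcal R_n^*/r_n>0$. If (5) holds, then*
$$
\mathcal R_n^*\ge r_n(1+o(1)),\qquad n\to\infty .
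$$

As an example, take the full ellipsoid and the random walk input $\psi(z)=(1-z)^{-1}$. The two theorems give
$$
\begin{aligned}
\mathcal R_n^*&\sim C^*(\alpha)L^{\frac2{2\alpha+1}}\Big(\frac{\sigma^2\,\Gamma(1-1/\alpha)}{n\,\Gamma(1-1/(2\alpha))^2}\Big)^{\frac{2\alpha}{2\alpha+1}},&&\alpha>1,\\
\mathcal R_n^*&\sim\Big(\frac{L\sigma^2\log n}{\sqrt3\,\pi n}\Big)^{2/3},&&\alpha=1,\\
\mathcal R_n^*&\asymp n^{-2\alpha/3},&&\alpha<1.
\end{aligned}
$$
The last rate also holds for $K=\lfloor\theta n\rfloor$ with any fixed $\theta\in(0,1)$. It is therefore not caused only by the few longest lags.

Next, compare inputs of equal power $\sum\psi_j^2=1$, with $D<\min(\alpha,1/2)$. By Jensen's inequality, white noise is the hardest of these inputs when $\alpha>1/2$ and the easiest when $\alpha<1/2$. At $\alpha=1/2$ they all have the same asymptotic minimax risk.

**Remark.** For $\psi\equiv1$ the proofs also apply to the model of [8], where the input is a two-sided i.i.d. sequence whose past is unobserved. In the upper bound, the presample inputs enter only through tails $b_{>k}$, of norm at most $Lk^{-\alpha}$. In the lower bound they may be revealed. So in that model Pinsker's value is the exact asymptotic minimax risk for every $\alpha>0$, under Gaussian errors and four moments of the input.

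## 3. Lags as long as the sample

In this section $D>\alpha$ and $K=n$, so that $r_n\asymp n^{-2\alpha/(2D+1)}$. Two features of the classical theory are then lost.

### 3.1. Failure of Pinsker's formula

Condition (5) cannot be dropped from the sharp part of Theorem 1.

**Theorem 3.** *Let Assumptions 1–3 hold and $K=n$. For every $\alpha>0$ there is $D_0>\alpha$ such that $\liminf_n\mathcal R_n^*/r_n>1$ whenever $D\ge D_0$.*

### 3.2. Failure of adaptation

With independent observations, a single predictor is sharp minimax over a whole scale of ellipsoids [7]. Here even the rate cannot be attained adaptively.

**Theorem 4.** *Let Assumptions 1–3 hold, $D>\alpha$ and $K=n$. If $\mathcal R[\hat y;\{0\}]=O(n^{-c}r_n)$ for some $c>0$, then*
$$
\liminf_{n\to\infty}\frac{\mathcal R[\hat y;\mathcal B]}{r_n(\log n)^{2D/(2D+1)}}>0 .
$$

The hypothesis holds for any predictor that is rate optimal on a full ellipsoid of order $\alpha'>\alpha$. The logarithmic loss is of the kind found by Lepski [12] in pointwise estimation. The proof uses the constrained risk argument of Brown and Low [3].

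## 4. Numerical values

For $g\equiv1$ and $D<\alpha$, the constant $J_n$ equals $J=\Gamma(1-D/\alpha)/\Gamma(1-D/(2\alpha))^2$. Table 1 evaluates it for the random walk. The last row is $J^{2\alpha/(2\alpha+1)}$, the limiting ratio of the minimax risk to the risk with input $e$.

**Table 1.** Asymptotic cost of a unit root in the input.

| $\alpha$ | 1.25 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $J$ | 2.07 | 1.46 | 1.18 | 1.06 | 1.03 |
| Risk ratio | 1.68 | 1.33 | 1.14 | 1.05 | 1.03 |

The cost is modest for $\alpha\ge2$ and diverges as $\alpha\downarrow1$.

## 5. Proofs

We write $\|\cdot\|$ for the $\ell_2$ or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A=\operatorname{diag}(k^\alpha)$. Constants $C$ depend only on the fixed parameters of the model, and $C_\eta$ may also depend on $\eta$. Put $d=J_n\nu^{-1/s}$. It follows from (3) that $r_n\to0$ and
$$
\frac{\sigma^2d}{n}=\frac{s+1}{s}\,r_n,\qquad d\asymp nr_n\ge C^{-1}n^{1/(2\alpha+1)}.\tag{6}
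$$
For any deterministic matrix $H$,
$$
\operatorname{Var}\Big(\sum_{t,t'}H_{tt'}e(t)e(t')\Big)\le\mu\|H\|_F^2 .\tag{7}
$$

### 5.1. Proof of Theorem 1

We keep $\eta$ fixed until the last step. All bounds are uniform over $\beta\in\mathcal B$.

**1.** By *area* on $(0,\pi]\times\{1,\dots,K\}$ we mean the product of $d\omega/\pi$ and counting measure. Let $N(x)$ be the area of $\{(\omega,k):\nu k^\alpha<x|\psi(\omega)|\}$.

**Lemma 1.** *For every $x>0$, $N(x)/d\to x^{1/s}$.*

*Proof.* We have $|\psi(\omega)|\asymp\omega^{-D}$ on $(0,\pi]$, and $|\psi(\omega)|\sim|g(1)|\omega^{-D}$ as $\omega\to0$. Also
$$
N(x)=\frac1\pi\int_0^\pi\min\{K,(x|\psi(\omega)|/\nu)^{1/\alpha}\}\,d\omega+O(1).
$$
If $D\le\alpha$, then $K\nu^{1/\alpha}=n^{\gamma-1/(2\alpha+1)+o(1)}\to\infty$. For $D<\alpha$ the claim follows by dominated convergence. For $D=\alpha$ the integral is asymptotic to $(x|g(1)|/\nu)^{1/\alpha}\log(K\nu^{1/\alpha})$, as required.

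If $D>\alpha$, then $\nu K^\alpha\asymp(K^{2\alpha+1}/n)^{D/(2D+1)}\to\infty$. Substitute $\omega=\omega_0v$, where $\omega_0=(x|g(1)|/(\nu K^\alpha))^{1/D}\to0$. Dominated convergence gives
$$
N(x)\sim\frac{K\omega_0}\pi\int_0^\infty\min(1,v^{-D/\alpha})\,dv=x^{1/D}d.\qquad\square
$$

Fix a small $\tau>0$. Cut $(0,\pi]$ into arcs $I$ at the points $\pi(1+\tau)^{-i}$, stopping at the first point below $1/n$. Let $I_0$ be the arc adjacent to zero. Cut $\{1,\dots,K\}$ into blocks $B$ at the points $(1+\tau)^l$. This gives $O(\log^2n)$ *cells* $I\times B$.

The cells with $I=I_0$ have total area at most $1$. On every other cell, both $k^\alpha$ and the complex number $\psi(\omega)$ are constant up to factors $1+O(\tau)$, because $|\frac{d}{d\omega}\log\psi(\omega)|\le C/\omega$.

**2.** We next bound the variance of the weighted estimate.

**Lemma 2.** *Uniformly in $k$, $\ L^2\nu^2+\sigma^2n^{-1}\operatorname{tr}\Lambda_k^2\le r_n(1+o(1))$.*

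*Proof.* On $\ell_2(\mathbb Z)$, let $P_I$ project onto the frequencies $\pm I$ and let $Q_B$ project onto the coordinates in $B$. Put $\varepsilon_n=n^{-D-1}$.

First, $(1-Q_B)P_IQ_B$ has $O(\log^2n)$ singular values above $\varepsilon_n$. Indeed, off the diagonal the kernel of $P_I$ is a combination of four kernels $e^{i\omega(k-l)}/(k-l)$ with bounded coefficients. After multiplication by diagonal unitaries, it suffices to treat the matrix $1/(i+j)$, $1\le i\le n$, $j\ge0$, once for each end of $B$. On each dyadic range of $i$, with midpoint $i_0$, expand
$$
\frac1{i+j}=\sum_{l\ge0}\frac{(i_0-i)^l}{(i_0+j)^{l+1}} .
$$
The first $R$ terms have rank at most $R$, and the remainder is at most $3^{-R}/(i+j)$. The total Frobenius error is $O(3^{-R}\sqrt{\log n})$, so $R=O(\log n)$ proves the claim.

Second, $G=Q_BP_IQ_B$ satisfies $G-G^2=Q_BP_I(1-Q_B)P_IQ_B$. Hence all but $O(\log^2n)$ of its eigenvalues lie within $2\varepsilon_n^2$ of $0$ or $1$. Its trace is the area of the cell. Therefore $P_IQ_B$ has at most $\operatorname{area}(I\times B)+O(\log^2n)$ singular values above $2\varepsilon_n$.

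Fix $x>0$ and let $x'=(1+\tau)x$. Call a cell *active* if $I=I_0$ or
$$
\sup_I|\psi_\Omega|>(\nu/x')\min_Bk^\alpha .
$$
On the unit circle,
$$
|h|\le(1-\Omega/2)^{-D}=1+O(\Omega).\tag{8}
$$
So the active cells have total area at most $N((1+C\tau)x)+1$.

By the two preceding paragraphs, $\mathbb R^K$ has a subspace of codimension at most $N((1+C\tau)x)+O(\log^4n)$ on which

- $\|(1-Q_B)P_IQ_Bv\|\le\varepsilon_n\|v\|$ for every cell, and
- $\|P_IQ_Bv\|\le2\varepsilon_n\|v\|$ for every active cell.

For $v$ in this subspace, $P_Iv$ is within $O(\varepsilon_n\log n)\|v\|$ of the orthogonal sum of the vectors $Q_BP_IQ_Bv$ over the inactive cells $I\times B$. Since $\sup|\psi_\Omega|=O(n^D)$ and $\nu\ge n^{-1/2}$ for large $n$,
$$
\begin{aligned}
\|\psi_\Omega*v\|&\le\Big(\sum_{\text{inactive}}\sup_I|\psi_\Omega|^2\,\|P_IQ_Bv\|^2\Big)^{1/2}+o(\nu)\|v\|\\
&\le\Big(\frac\nu{x'}+o(\nu)\Big)\|Av\|\le\frac\nu x\|Av\| .
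\end{aligned}
$$

Let $\rho_j$ be the singular values of $v\mapsto\psi_\Omega*A^{-1}v$ on $\mathbb R^K$. Apply the min–max principle and Lemma 1, and let $\tau\to0$. This gives
$$
\limsup_n d^{-1}\#\{j:\rho_j>\nu/x\}\le x^{1/s}.
$$
The singular values of $T_k$ do not exceed the $\rho_j$. By the reverse Fatou lemma,
$$
\operatorname{tr}\Lambda_k^2\le\int_0^12(1-x)\,\#\{j:\rho_j>\nu/x\}\,dx\le\frac{2s^2d\,(1+o(1))}{(s+1)(2s+1)} .
$$
Now use (6) and the definition of $\nu$. $\square$

**3.** We bound the tails of $b$. The coefficients of $(1-(1-\Omega)z)^{-D}$ are nonnegative, so $\sum_je^{\Omega j/2}|\psi_{\Omega,j}|\le C\Omega^{-D}$. Splitting $\beta$ at $k$ and using Young's inequality gives
$$
\|b_{>k+l}\|\le C\Omega^{-D}\big(k^{-\alpha}\mathbf 1\{k<K\}+e^{-\Omega l/2}\big),\qquad k,l>0.\tag{9}
$$
By (3),
$$
\Omega^{-D}n^{-\alpha}\le C_\eta\sqrt{r_n}\times\begin{cases}(\log n)^{-\alpha},&D\le\alpha,\\(n/K)^{D-\alpha},&D>\alpha.\end{cases}\tag{10}
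$$
Also $e^{-\Omega k/4}\le C(\Omega n)^{-p}(n/k)^p$, and $(\Omega n)^{-p}\le C_\eta n^{-D-1}$ by (6). Applying (9) with both arguments equal to $k/2$, we obtain
$$
\|b_{>k}\|\le C_\eta\sqrt{r_n}\,(n/k)^p,\qquad1\le k\le n.\tag{11}
$$
Similarly, $\|b\|\le C\Omega^{-D}\le C_\eta\sqrt{r_n}\,n^p$. Under (5), relations (6), (9) and (10) give
$$
\bar K=o(n),\qquad\|b_{>\bar K}\|=o(\sqrt{r_n}).\tag{12}
$$

**4.** Write $\delta(\hat b)=(E\|\hat b-b\|^2)^{1/2}$.

**Lemma 3.** *Suppose that $\hat b$ is supported on $\{1,\dots,k'\}$ and depends only on the data up to time $t_0-k'$. Then a stage of size $(m,k)$ starting at $t_0$ gives*
$$
\delta(\hat b^+)\le\Big(L^2\nu^2+\frac{(1+C\Omega)\sigma^2}{m}\operatorname{tr}\Lambda_k^2\Big)^{1/2}+\|b_{>k}\|+\Big(\frac{2\mu k}m\Big)^{1/2}\delta(\hat b).
$$

*Proof.* Put $\Delta=b-\hat b$. By (4), $\tilde b_i=b_i+\xi_i+\zeta_i$, where
$$
\xi_i=\frac1m\sum_te(t)(h*\epsilon)(t+i),\qquad\zeta_i=\frac1m\sum_te(t)(\Delta*e)(t+i)-\Delta_i .
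$$
By Assumption 2 and (8), $\xi$ is centred with covariance at most $(1+C\Omega)\sigma^2m^{-1}I$. Moreover $b_{\le k}=T_kA\beta$ and $\|(I-\Lambda_k)T_k\|\le\nu$. These facts account for the first term. Truncation at $k$ accounts for the second.

For the third, split $\Delta=\Delta_{\le k'}+b_{>k'}$. In $\zeta_i$, the first part multiplies only innovations later than $t_0-k'$, which are independent of it. The second part is deterministic. Each part contributes a centred quadratic form, whose matrix has squared Frobenius norm at most $m^{-1}$ times the squared norm of that part. By (7), $E\zeta_i^2\le2\mu\,\delta(\hat b)^2/m$. Since $\|\Lambda_k\|\le1$, the triangle inequality completes the proof. $\square$

The estimate $\hat b^+$ depends only on the data up to time $t_0+m+k$. The hypothesis of Lemma 3 therefore holds at every stage.

Let $\delta_j$ be the error after the stage of size $(M2^j,2^j)$, and let $\delta_{-1}=\|b\|$. Lemmas 2 and 3, bound (11) and the choice of $M$ yield
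$$
\delta_j\le C_\eta\sqrt{r_n}\,(n/2^j)^p+2^{-p-1}\delta_{j-1}.
$$
By induction, $\delta_j\le2C_\eta\sqrt{r_n}(n/2^j)^p$. The last of these stages has $2^j\ge\eta n/C$, so its error is $O(\sqrt{r_n})$.

Under (5), the final stage has $m\ge(1-\eta-o(1))n$. Lemmas 2 and 3 and (12) then give
$$
\delta(\hat b)^2\le r_n(1+o(1))/(1-\eta).
$$

**5.** Since $h_0=1$,
$$
y(n+1)-\hat y_\eta=\epsilon(n+1)+\sum_{j\ge1}h_j\epsilon(n+1-j)+((b-\hat b)*e)(n+1).
$$
The first term is independent of the other two. The second has variance $O(\Omega)$, by (8) and Parseval's identity.

The last estimate is supported on some $\{1,\dots,k\}$ and uses data up to time $n-k$ at most. The $k$ latest innovations are thus independent of both $\hat b$ and $(b_{>k}*e)(n+1)$. So the third term has second moment at most $\delta(\hat b)^2$, and
$$
\mathcal R[\hat y_\eta;\mathcal B]^{1/2}\le\sup_{\beta\in\mathcal B}\delta(\hat b)+C\sqrt{\eta r_n}.
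$$
This proves the first assertion. The second follows by letting $\eta\to0$ slowly. $\square$

### 5.2. Proof of Theorem 2

**1.** Let $\Psi=(\psi_{i-j})$ be the lower triangular $n\times n$ convolution matrix, and let $Q$ project onto the first $K$ coordinates. Put $n'=n+(\mu+1)K$.

**Lemma 4.** *Let $\beta=\sum_j\theta_j\phi_j$ be a finite sum, where the $\phi_j\in\mathbb R^n$ are fixed and the $\theta_j\sim\mathcal N(0,S_j)$ are independent. Suppose that the matrix $V$ with columns $v_j=\Psi\phi_j$ satisfies $\|V\|\le1$. Then the Bayes excess risk is at least*
$$
\sum_jw_j\|Qv_j\|^2,\qquad w_j=(S_j^{-1}+n'\sigma^{-2})^{-1}.
$$

*Proof.* Let $x_t=(e(t-1),\dots,e(t-n))'$, so that $y(t)=x_t'V\theta+\epsilon(t)$. Put $S=\operatorname{diag}(S_j)$. Given the input, the posterior variance of $x_{n+1}'V\theta$ equals
$$
\max_z\Big\{2z'V'x_{n+1}-z'S^{-1}z-\sigma^{-2}\sum_{t\le n}(x_t'Vz)^2\Big\}.
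$$
Take $z=WV'Qx_{n+1}$ with $W=\operatorname{diag}(w_j)$. Then
$$
Ez'V'x_{n+1}=\sum_jw_j\|Qv_j\|^2,\qquad Ez'S^{-1}z=\sum_jw_j^2S_j^{-1}\|Qv_j\|^2 .
$$
Further, $x_t'Vz=x_t'Hx_{n+1}$, where $H=VWV'Q$ satisfies $\|H\|_F^2\le\sum_jw_j^2\|Qv_j\|^2$.

For $t\le n+1-K$, the vectors $x_t$ and $Qx_{n+1}$ are independent, so $E(x_t'Hx_{n+1})^2\le\|H\|_F^2$. Fewer than $K$ values of $t$ remain. For each of them the variance is at most $\mu\|H\|_F^2$ by (7), and the mean is a sum of at most $K$ entries on one diagonal of $H$. Different $t$ use different diagonals, so the squared means add up to at most $K\|H\|_F^2$.

Hence $\sum_tE(x_t'Vz)^2\le n'\|H\|_F^2$. Substituting these three estimates proves the lemma. $\square$

**2.** We build the prior from the cells of Section 5.1. Discard the cells with $I=I_0$ and those of area below $\sqrt d$. Their total area is $o(d)$.

Fix a smooth function $\chi$ with support in $(0,1)$, $0\le\chi\le1$ and $\int\chi^2\ge1-\tau$. Consider a remaining cell, with $B=\{k_0+1,\dots,k_0+\ell\}$. For each $\omega\in(2\pi/\ell)\mathbb Z$ that lies in $I$ at distance at least $\tau|I|$ from its ends, form the two *packets*
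$$
\sqrt{2/\ell}\;\chi\Big(\frac{k-k_0}\ell\Big)\cos\omega k,\qquad\sqrt{2/\ell}\;\chi\Big(\frac{k-k_0}\ell\Big)\sin\omega k .
$$
Enumerate the packets from all cells as $\varphi_j$. The number of packets in a cell is $1+O(\tau)$ times its area.

If $\chi$ is replaced by the indicator of $(0,1]$, the packets become orthonormal. Hence
$$
\Big\|\sum_j\theta_j\varphi_j\Big\|\le\|\theta\|.\tag{13}
$$
By (6), $\ell|I|\ge\sqrt d$ grows at least like a power of $n$. Repeated summation by parts then shows that the Fourier transform of a packet is $O(n^{-q})$ outside $\pm I$, for every $q$. For the same reason, a packet with arbitrary phase has squared norm $\int\chi^2+o(1)$.

For a packet $\varphi_j$ from the cell $I\times B$, put
$$
M_I=\sup_I|\psi|,\qquad\phi_j=\frac{\varphi_j}{(1+\tau)M_I},\qquad a_j=\frac{\max_Bk^\alpha}{M_I}.
$$
We claim that for large $n$,
$$
\|V\|\le1,\qquad\|Qv_j\|\ge1-C\tau,\qquad\Big\|A\sum_j\theta_j\phi_j\Big\|^2\le\sum_ja_j^2\theta_j^2.\tag{14}
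$$
The third inequality follows by applying (13) within each block.

For the first two, let $\bar\psi$ be $\psi_\Omega$ with $\Omega=n^{-D-3}$. Its $n\times n$ convolution matrix differs from $\Psi$ by $O(1/n)$ in norm, and the $M_I$ are bounded away from zero. We may therefore work with $\bar\psi$. It is bounded on the circle by a power of $n$, and $\bar\psi/\psi\to1$ uniformly outside $\pm I_0$.

Let $F_I=\sum\theta_j\varphi_j$, the sum being over the packets with arc $I$. Up to errors $O(n^{-q})\|\theta\|$, the vectors $\bar\psi*F_I$ have disjoint frequency supports and norms at most $(1+o(1))M_I\|F_I\|$. Together with (13), this gives $\|V\|\le(1+o(1))/(1+\tau)$.

On $I$, the function $\bar\psi/M_I$ is within $O(\tau)$ of a unimodular constant. So $v_j$ is within $O(\tau)$ of $\varphi_j$ with its phase shifted. That vector is supported on $B$ and has norm $1-O(\tau)$. This proves (14).

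**3.** On each retained cell, $k^\alpha/|\psi(\omega)|=(1+O(\tau))a_j$. By Lemma 1,
$$
\#\{j:\nu a_j<x\}=d\,\big(x^{1/s}+O(\tau)+o(1)\big),\qquad0<x\le1 .
$$
Keep only the packets with $\nu a_j<1$. Integrating the last display against $1$ and against $2x-1$ gives, for large $n$,
$$
\sum_j(1-\nu a_j)=\frac{sd\,(1+O(\tau))}{s+1},\qquad
\sum_j\nu a_j(1-\nu a_j)=\frac{sd\,(1+O(\tau))}{(s+1)(2s+1)}.\tag{15}
$$
Choose
$$
S_j=(1-C_1\tau)\,\frac{\sigma^2}n\Big(\frac1{\nu a_j}-1\Big).
$$
By (6) and (15), a large enough constant $C_1$ ensures that $\sum a_j^2S_j\le(1-\tau)L^2$ for all small $\tau$. Each term of this sum is at most $\sigma^2/(n\nu^2)=O(1/d)$. The exponential inequality for weighted chi-square variables and (14) give
$$
P(\beta\notin\mathcal B)\le\exp(-\tau^2d/C).
$$

Clipping a predictor at $\pm L(\sum_{t\le n}u(t)^2)^{1/2}$ does not increase its risk on $\mathcal B$. After clipping, the event $\{\beta\notin\mathcal B\}$ contributes at most
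$$
2\sum_{t\le n}Eu(t)^2\cdot E\big[(L^2+\|\beta\|^2)\mathbf 1\{\beta\notin\mathcal B\}\big]=o(r_n)
$$
to its Bayes risk. Indeed, the sum grows polynomially in $n$ and $E\|\beta\|^4=O(1)$.

Finally, $w_j\ge(1-C_1\tau)\sigma^2(1-\nu a_j)/n'$. Combine Lemma 4 with (14), (15) and (6), and let $\tau\to0$. We obtain
$$
\mathcal R_n^*\ge\frac{r_n(1+o(1))}{1+(\mu+1)K/n}.
$$
This proves the first assertion, and the second when $K=o(n)$. If $D\le\alpha$, replace $K$ by $\lfloor K/\log n\rfloor$. This shrinks the class and changes neither $\gamma$ nor $r_n$. $\square$

### 5.3. Proofs of Theorems 3 and 4

Let $m\to\infty$ with $m\le n$. Define $\beta^\circ\in\mathcal B$ by $\beta^\circ_k=\theta:=Ln^{-\alpha}m^{-1/2}$ for $n-m<k\le n$, and $\beta_k^\circ=0$ otherwise. Put $U(i)=\sum_{t\le i}u(t)$. Under $\beta^\circ$, the signal in (1) vanishes up to time $n-m+1$ and equals $\theta U(i)$ at time $n-m+1+i$. Set
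$$
F=\theta U(m),\qquad q=\sigma^{-2}\theta^2\sum_{i<m}U(i)^2 .
$$
Thus $F$ is the value to be predicted, and $q$ is the total signal-to-noise ratio in the data.

The $j$th coefficient of $\psi(z)/(1-z)$ is asymptotic to $g(1)j^D/\Gamma(D+1)$. It follows that $EU(i)^4\sim3(EU(i)^2)^2$ as $i\to\infty$, and that
$$
EF^2\sim\frac{g(1)^2L^2n^{-2\alpha}m^{2D}}{(2D+1)\Gamma(D+1)^2},\qquad Eq\sim\frac{m\,EF^2}{(2D+2)\sigma^2}.\tag{16}
$$

*Proof of Theorem 3.* Put the uniform prior on $\pm\beta^\circ$, and let $Z$ be standard normal. Given the input, the Bayes risk is
$$
F^2e^{-q/2}E_Z[1/\cosh(\sqrt qZ)]\ge F^2e^{-q}\ge F^2(1-q),
$$
where the first inequality is Jensen's. By the Cauchy–Schwarz inequality, $E(F^2q)\le(3+o(1))EF^2\,Eq$.

Choose $m$ so that $Eq\to1/6$. By (16), this means $m\sim c_D/\omega_n$, where
$$
\omega_n^{2D+1}=\frac{g(1)^2L^2}{\sigma^2n^{2\alpha}},\qquad c_D^{2D+1}=\frac{(2D+1)(2D+2)\Gamma(D+1)^2}{6}.
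$$
For $D>\alpha$ we have $m=o(n)$, and
$$
\mathcal R_n^*\ge(1+o(1))\frac{D+1}{6c_D}\,\sigma^2\omega_n,\qquad
r_n=C^*(D)\Big(\frac{D}{\pi(D-\alpha)}\Big)^{\frac{2D}{2D+1}}\sigma^2\omega_n .
$$
As $D\to\infty$, $c_D\sim D/e$ and $C^*(D)\to1$. The ratio of the two coefficients of $\sigma^2\omega_n$ therefore tends to $\pi e/6>1$. $\square$

*Proof of Theorem 4.* By the Paley–Zygmund and Markov inequalities, there is a constant $C_2$ such that the event
$$
\mathcal E=\{F^2\ge EF^2/2,\ \ q\le C_2Eq\}
$$
has probability bounded away from zero. By (16) we can choose $m\asymp(n^{2\alpha}\log n)^{1/(2D+1)}$ with $C_2Eq\le c\log n$. Then $m=o(n)$ and $EF^2\asymp r_n(\log n)^{2D/(2D+1)}$.

Given the input, the likelihood ratio of $\beta^\circ$ against $0$ has second moment $e^q$. On $\mathcal E$, the Cauchy–Schwarz inequality therefore gives
$$
|E_{\beta^\circ}(\hat y\mid u)|\le n^{c/2}\,E_0(\hat y^2\mid u)^{1/2}.
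$$
By Jensen's inequality and the triangle inequality,
$$
\mathcal R[\hat y;\mathcal B]^{1/2}\ge\big(E[F^2\mathbf 1_{\mathcal E}]\big)^{1/2}-n^{c/2}\,\mathcal R[\hat y;\{0\}]^{1/2}.
$$
The first term is of order $\sqrt{r_n}\,(\log n)^{D/(2D+1)}$, and the second is $O(\sqrt{r_n})$. $\square$
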